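\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Expected Nonexpansive Fixed-Point Problems in $L_p$:\\ Near-Optimal Rates under Variance at a Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the fixed-point problem for $T=\E[T_\xi]$, where the sampled maps are nonexpansive on a separable $L_p$ space with $1<p<\infty$. The variance is only assumed to be at most $\sigma_*^2$ at one fixed point, which lies within distance $D$ of the initial point. We determine the dimension-free minimax residual after $K$ oracle calls, at constant confidence. For $p\ge2$ it is the smaller of $D$ and
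\[
D\,K^{-\frac12-\frac1p}+D^{1-\frac1p}\sigma_*^{\frac1p}K^{-\frac12-\frac1{2p}}+\sigma_*K^{-\frac12},
\]
up to a factor $\ln^3(2K)$, and one evaluation per sample suffices. For $1<p<2$ it is the smaller of $D$ and $D/K+\sigma_*K^{-1+1/p}$, up to a factor $K^\gamma$ for any $\gamma>0$, and two evaluations per sample suffice. Constants depend only on $p$ and $\gamma$. In Hilbert space, replacing a uniform variance bound by variance at a solution therefore costs at most logarithmic factors. For every $p>2$ it has a polynomial cost, even when all samples share a fixed point.

\medskip\noindent\textbf{Keywords.} Krasnoselskii-Mann Iterations, Variance-at-Solution Assumption, Oracle Complexity, Lower Bounds, Lebesgue Spaces.

\medskip\noindent\textbf{Mathematics Subject Classification (2020)} 47J26, 47H09, 62L20, 90C15, 90C60.
\end{abstract}

\section{Introduction}

Many methods in optimization reduce to an equation $x=Tx$ with $T$ nonexpansive. In large problems $T$ is often an average $T=\E[T_\xi]$, and only the samples $T_\xi$ can be evaluated. The basic algorithm is then the Stochastic Krasnoselskii-Mann iteration
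\begin{equation}\tag{SKM}\label{eq:skm}
x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k,
\end{equation}
and accuracy is measured by the residual $\|x-Tx\|$.

Most analyses bound the variance of $T_\xi x$ uniformly in $x$, which already fails for random linear maps. Cortild, Cartis and Peypouquet \cite{CCP} showed that, for nonexpansive samples on a Hilbert space, a bound $\sigma_*^2$ at one fixed point $x_*$ is enough. They obtained a residual of order $K^{-1/4}$ after $K$ oracle calls, the rate previously known for \eqref{eq:skm} under a uniform bound \cite{BC}. We ask whether the weaker assumption remains free of cost when the algorithm is optimal, and whether the answer depends on the norm.

\textbf{Motivation.} The question is clearest when $\sigma_*=0$, that is, when all samples fix $x_*$. Let $D$ bound $\|x_0-x_*\|$. With exact evaluations, Halpern's iteration reaches a residual $\mathcal O(D/K)$ in every normed space \cite{SS}. With samples, the noise has size up to $D$ away from $x_*$, which suggests $D/\sqrt K$. The algorithm cannot remove this noise by approaching $x_*$, because the distance to $x_*$ may decay arbitrarily slowly. It has to find points of small noise without knowing where the solution is.

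\textbf{Contributions.} We work in a separable $L_p$ space, $1<p<\infty$, with nonexpansive samples and variance at one fixed point. The precise statement is Theorem \ref{thm:main}.
\begin{enumerate}
\item For $p\ge2$ we determine the dimension-free minimax residual, at constant confidence and up to $\ln^3(2K)$. The algorithm evaluates each sample once and takes $D$ and $\sigma_*$ as inputs. When $\sigma_*=0$ the rate is $DK^{-1/2-1/p}$. When $p>2$ there is also a range of $\sigma_*$ in which a mixed term in $D$ and $\sigma_*$ dominates.
\item For $1<p<2$ we attain $DK^{-1+\gamma}+\sigma_*K^{-1+1/p}$ in expectation, for any $\gamma>0$, with at most two evaluations per sample. This is optimal up to the factor $K^\gamma$.
\item The lower bounds hold for all randomized algorithms, including those that reuse samples. They require a dimension that grows with $K$.
\item Under exactly the assumptions and oracle of \cite{CCP}, we improve $K^{-1/4}$ to $\tilde{\mathcal O}(D/K+\sigma_*/\sqrt K)$ in expectation, without knowledge of $D$ or $\sigma_*$.
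\end{enumerate}

The main difficulty is the case $p>2$. Uniform convexity shows that large noise at a point forces progress towards $x_*$. Used alone, this fact leads to the complexity $\varepsilon^{-2+2/p}$ when $\sigma_*=0$, and the correct exponent $2p/(p+2)$ is smaller. To reach it we run anchored iterations with many batch sizes, using a batch size less often the more it costs. A pointwise three-point inequality shows that runs with consecutive batch sizes can separate only if one of them makes progress. Total progress is bounded, so at a typical point all runs stay together, including the exact run that the algorithm never computes.

\textbf{Comparison with Previous Works.} Table \ref{tab} lists the closest results.
\begin{itemize}
\item For \eqref{eq:skm} itself, Tamizholi, Chandak and Singh \cite{TCS} show that, with bounded variance and polynomial step-sizes, the best last-iterate rate in Euclidean space is $K^{-1/4}$ up to logarithms.
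\item Under uniformly bounded variance in the Euclidean norm, Chen and Luo \cite{CL} reach $\tilde{\mathcal O}(D/\varepsilon+\sigma^2/\varepsilon^2)$ by recursive regularization, a technique due to Allen-Zhu \cite{AZ}. See \cite{Foster} for lower bounds and \cite{Shehu} for the fixed-point formulation. Recent near-optimal methods use inertia \cite{Yang} or dual anchoring \cite{YL}, and Lee and Kim \cite{LK} remove the logarithms from the $\varepsilon^{-2}$ rate using same-sample queries.
\item In other norms, Bravo and Contreras \cite{BCo} obtain $\tilde{\mathcal O}(\varepsilon^{-5})$ and Lee \cite{Lee} obtains $\mathcal O(\varepsilon^{-3})$, both in finite dimensions. Diakonikolas \cite{Dia} obtains $\tilde{\mathcal O}(\varepsilon^{-2})$ for nonexpansive samples in quadratically smoothable spaces. These works assume bounded variance.
\item Guarantees governed by the noise at the solution are known for strongly convex and for contractive problems \cite{Li,Mou}.
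\end{itemize}
Substituting the estimate $\sigma^2\lesssim\sigma_*^2+D^2$ of \cite{CCP} into a bound of order $\sigma^2/\varepsilon^2$ leaves a term $D^2/\varepsilon^2$. Our exponent of $D/\varepsilon$ is smaller than $2$ for every $1<p<\infty$.

Several tools are borrowed. Our refinement stage is a form of recursive regularization, and the Hilbert result needs only this stage and Lemma \ref{lem:transfer}. Geometrically rare batch sizes come from multilevel Monte Carlo \cite{Asi}, although we build no unbiased estimator. For $p<2$ we combine same-sample differences \cite{JZ} with inexact proximal steps. To our knowledge, the search stage and the rates for $p\ne2$ are new.

\begin{table}[ht]
\centering\small
\caption{Oracle calls for a residual $\varepsilon$, without logarithmic factors. Here $p'=p/(p-1)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
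\textbf{Reference}&\textbf{Space}&\textbf{Variance}&\textbf{Oracle Complexity}\\\hline
\cite{CCP}&Hilbert&at a solution&$\varepsilon^{-4}$\\
\cite{CL}&Euclidean&uniform&$D/\varepsilon+(\sigma/\varepsilon)^2$\\
\cite{Dia}&smoothable&uniform&$\varepsilon^{-2}$\\
Cor.\ \ref{cor:hilbert}&Hilbert&at a solution&$D/\varepsilon+(\sigma_*/\varepsilon)^2$\\
Thm \ref{thm:main}&$L_p$, $p>2$&at a solution&$(D/\varepsilon)^{\frac{2p}{p+2}}+(D^{p-1}\sigma_*/\varepsilon^p)^{\frac2{p+1}}+(\sigma_*/\varepsilon)^2$\\
Thm \ref{thm:main}&$L_p$, $1<p<2$&at a solution&$(D/\varepsilon)^{1+o(1)}+(\sigma_*/\varepsilon)^{p'}$\\\hline
\end{tabular}
\end{table}

\textbf{Structure.} Section \ref{sec:results} contains the assumptions, the main theorem and its proof. Section \ref{sec:special} treats common fixed points and Hilbert spaces. Standard inequalities are collected in Appendix \ref{sec:aux}.

\section{Complexity Results}\label{sec:results}

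Throughout, $X=L_p(\nu)$ is real and separable, $\nu$ is $\sigma$-finite, $1<p<\infty$ and $p'=p/(p-1)$. This covers $\ell_p$, $\ell_p^d$ and, up to isometry, every separable Hilbert space. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

\subsection{Assumptions}

\begin{assumption}[Problem Assumption]\label{ass:1}
The maps $T_\xi\colon X\to X$ are almost surely nonexpansive, and $\xi\mapsto T_\xi x$ is Bochner integrable for every $x$. The mean $T=\E[T_\xi]$ has a fixed point $x_*$ with $\|x_0-x_*\|\le D$, where $x_0$ is a given initial point and $D>0$.
\end{assumption}

\begin{assumption}[Variance Assumption]\label{ass:2}
It holds that $\E\|T_\xi x_*-x_*\|^2\le\sigma_*^2<\infty$.
\end{assumption}

Both assumptions stand from now on. In one \emph{oracle call}, an algorithm chooses a point $x$ and either a new independent sample $\xi$ or one drawn earlier, and receives $T_\xi x$. Algorithms may be adaptive and randomized.

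We write
\[
F=I-T,\qquad \zeta(x)=T_\xi x-Tx,\qquad \zeta_*=\zeta(x_*),\qquad s(x)=\big(\E\|\zeta(x)\|^2\big)^{1/2}.
\]
For a random vector $g$, the average of $m$ independent copies is $\bar g_m$. For $t>0$, the resolvent $J_ty$ is the solution of $x+tFx=y$. Equivalently, it is the fixed point of the contraction $\mu y+(1-\mu)T$ with $\mu=1/(1+t)$. The map $J_t$ is nonexpansive and $x=J_t(x+tFx)$. Hence, for all $x,y\in X$,
\begin{equation}\label{eq:yosida}
\|FJ_ty\|=\frac{\|y-J_ty\|}{t}\le\|Fx\|+\frac{2\|y-x\|}{t}.
\end{equation}

We measure noise pointwise, relative to a base vector. For real $a,h$, let
\[
\omega(a,h)=|a|^{p-2}h^2+|h|^p\quad(p\ge2),\qquad \omega(a,h)=\min\{|a|^{p-2}h^2,|h|^p\}\quad(p<2),
\]
with $\omega(0,h)=|h|^p$ in the second case. For $u\in X$ and a random $g\in X$, let $W(u,g)=\E\int\omega(u,g)\,d\nu$. If $g$ is centered with finite $p$-th moment, Lemma \ref{lem:bregman} gives
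\begin{equation}\label{eq:W}
c\,W(u,g)\le\E\|u+g\|^p-\|u\|^p\le C\,W(u,g).
\end{equation}
Finally, we set
\[
V(x,x')=W\big(Tx-Tx',\ \zeta(x)-\zeta(x')\big),
\]
where both noise terms use the same sample.

\begin{lemma}[Noise Forces Contraction]\label{lem:diss}
For all $x,x'\in X$,
\[
c\,V(x,x')\le\|x-x'\|^p-\|Tx-Tx'\|^p\le p\,\|x-x'\|^{p-1}\|Fx-Fx'\|.
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:W} and $\E\|T_\xi x-T_\xi x'\|^p\le\|x-x'\|^p$. The second follows from $\|x-x'\|-\|Tx-Tx'\|\le\|Fx-Fx'\|$ and the mean value theorem.
\end{proof}

The next lemma involves the residuals as well as the distance. Letting $\rho\to0$ with $\rho t$ fixed recovers, for $p=2$, the observation of \cite{CCP} that the noise is the same at all fixed points.

\begin{lemma}[Variance Transfer Lemma]\label{lem:transfer}
Suppose that $\|x-x'\|\le\rho t$ and $\|Fx-Fx'\|\le\rho$, where $\rho\ge0$ and $t>0$. Let $g=\zeta(x)-\zeta(x')$.
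\begin{enumerate}
\item If $p\ge2$, then $(\E\|g\|^p)^{1/p}\le C\rho\,t^{1/p'}$.
\item If $p<2$ and $m\ge t$, then $\E\|\bar g_m\|\le C\rho\,(t/m)^{1/p'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:diss}, $V:=V(x,x')\le C\rho^pt^{p-1}$. Item 1 follows because $\E\|g\|^p\le V$ when $p\ge2$.

For Item 2, let $u=Tx-Tx'$. Write $g=g^1+g^2$, where $g^1$ and $g^2$ are the centered versions of $g\mathbf 1_{\{|g|\le|u|\}}$ and $g\mathbf 1_{\{|g|>|u|\}}$. Pointwise, $\E(g^1)^2\le|u|^{2-p}\,\E\,\omega(u,g)$. The inequalities of Jensen and H\"older give
\[
\E\|\bar g^1_m\|^p\le m^{-p/2}\int\big(|u|^{2-p}\,\E\,\omega(u,g)\big)^{p/2}d\nu\le\Big(\frac{\|u\|^{2-p}V}{m}\Big)^{p/2}\le C\rho^p(t/m)^{p/2}.
\]
Moreover $\E\|g^2\|^p\le CV$, so Lemma \ref{lem:moments} gives $\E\|\bar g^2_m\|^p\le C\rho^p(t/m)^{p-1}$. We conclude because $t\le m$ and $1/p'\le1/2$.
\end{proof}

\subsection{Main Result}

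Define
\[
\mathcal R_p(K)=\begin{cases}
\dfrac DK+\dfrac{\sigma_*}{K^{1/p'}}&\text{if }1<p<2,\\[3mm]
\dfrac{\sigma_*}{\sqrt K}+\dfrac D{\sqrt K}\Big(\dfrac1K+\dfrac{\sigma_*}{D\sqrt K}\Big)^{1/p}&\text{if }p\ge2.
\end{cases}
\]

\begin{theorem}[Minimax Residual]\label{thm:main}
Let $K\ge1$, $D>0$ and $\sigma_*\ge0$.
\begin{enumerate}
\item Let $p\ge2$. There is an algorithm that takes $D,\sigma_*$ as inputs, makes at most $K$ calls, each with a new sample, and under Assumptions \ref{ass:1} and \ref{ass:2} returns $\hat x$ with
\[
\P\big(\|\hat x-T\hat x\|\le C\ln^3(2K)\,\mathcal R_p(K)\big)\ge2/3.
\]
\item Let $1<p<2$ and $\gamma\in(0,1)$. There is an algorithm that does not use $D$ or $\sigma_*$, makes at most $K$ calls, at most two per sample, and under the same assumptions returns $\hat x$ with
\[
\E\|\hat x-T\hat x\|\le C_{p,\gamma}\big(DK^{-1+\gamma}+\sigma_*K^{-1/p'}\big).
\]
\item Let $1<p<\infty$ and let $X$ be infinite-dimensional. For every algorithm making at most $K$ calls there is an instance satisfying both assumptions on which
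\[
\P\big(\|\hat x-T\hat x\|\ge c\min\{D,\mathcal R_p(K)\}\big)\ge2/5.
\]
\end{enumerate}
\end{theorem}

The minimum with $D$ is necessary, since $x_0$ has residual at most $2D$. For $p=2$, the rate $\mathcal R_p(K)$ is of order $D/K+\sigma_*/\sqrt K$. For $p>2$, the mixed term dominates when $K^{-1/2}\ll\sigma_*/D\ll K^{-1/(2p-2)}$.

\subsection{Upper Bound for $p\ge2$}

The algorithm has two stages. The search stage finds a point whose resolvent has small residual and small noise. The refinement stage turns such a point into an approximate fixed point. We begin with the second stage.

\subsubsection{Refinement Stage}

\begin{lemma}[Approximating a Resolvent]\label{lem:inner}
Let $t\ge1$, $\mu=1/(1+t)$ and $w=J_ty$. Run $n$ steps of \eqref{eq:skm} on the maps $\mu y+(1-\mu)T_\xi$, from $z_0=y$ and with $\lambda_k=2/(\mu k+4)$. Then
\[
\frac{\E\|z_n-w\|}{t}\le C\Big(\frac tn\|Fw\|+\frac{s(w)}{\sqrt n}\Big).
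\]
\end{lemma}
\begin{proof}
With $d_k=z_k-w$,
\[
d_{k+1}=\lambda_k(1-\mu)\big(T_{\xi_k}z_k-T_{\xi_k}w\big)+(1-\lambda_k)\Big(d_k+\frac{\lambda_k(1-\mu)}{1-\lambda_k}\big(T_{\xi_k}w-Tw\big)\Big).
\]
We use convexity of $\|\cdot\|^2$ with weights $\lambda_k\le1/2$ and $1-\lambda_k$, and then Lemma \ref{lem:moments}. For $u_k=\E\|d_k\|^2$ this gives
\[
u_{k+1}\le(1-\lambda_k\mu)u_k+2(p-1)\lambda_k^2s(w)^2.
\]
Let $k_0=4/\mu$, so that $\lambda_k\mu=2/(k+k_0)$. Multiplying by $(k+k_0)(k+k_0-1)$ and summing yields
\[
n^2u_n\le k_0^2u_0+8(p-1)\,n\,s(w)^2/\mu^2.
\]
It remains to note that $u_0=t^2\|Fw\|^2$ and $1/\mu\le2t$.
\end{proof}

\noindent\textbf{Algorithm Refine$(y,\tau,n)$}, for $\tau=2^J$ with $J\ge0$ an integer. Set $y_0=y$. For $j=0,\dots,J$, let $y_{j+1}$ be the output of the procedure of Lemma \ref{lem:inner} with anchor $y_j$ and $t=\tau_j:=2^{-j}\tau$. Return $y_{J+1}$.

\begin{proposition}[Refinement]\label{prop:refine}
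If $\tau\le n^{p'/2}$, then Refine makes $(J+1)n$ calls and returns $\hat x$ with
\[
\E\|F\hat x\|\le C(J+2)\Big(\|FJ_\tau y\|+\frac{s(J_\tau y)}{\sqrt n}\Big).
\]
\end{proposition}
\begin{proof}
Define
\[
w_j=J_{\tau_j}y_j,\qquad e_j=\frac{\|y_{j+1}-w_j\|}{\tau_j},\qquad\rho_j=\|Fw_0\|+4\sum_{i<j}e_i.
\]
By \eqref{eq:yosida}, $\|Fw_{j+1}\|\le\|Fw_j\|+4e_j$, so $\|Fw_j\|\le\rho_j$. Since $F$ is $2$-Lipschitz and $\tau_J=1$, we also have $\|F\hat x\|\le\rho_{J+1}$. For $j<J$,
\[
\|w_{j+1}-w_j\|\le\tau_{j+1}\|Fw_{j+1}\|+\tau_je_j\le2\tau_j\rho_{j+1},\qquad\|Fw_{j+1}-Fw_j\|\le2\rho_{j+1}.
\]
Lemma \ref{lem:transfer} and $\tau^{1/p'}\le\sqrt n$ then give
\[
s(w_{j+1})\le s(w_j)+C\sqrt n\,2^{-j/p'}\rho_{j+1}.
\]
Let $b_j=\E\rho_j$, and let $\epsilon=\|Fw_0\|+s(w_0)/\sqrt n$. As $\tau_j/n\le2^{-j}$, Lemma \ref{lem:inner} gives $\E e_j\le C(\epsilon+\sum_{i\le j}2^{-i/p'}b_i)$. Summing over $j$,
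\[
\frac{b_j}{j+1}\le C\epsilon+C\sum_{i<j}(i+1)2^{-i/p'}\frac{b_i}{i+1}.
\]
The weights $(i+1)2^{-i/p'}$ are summable, so the discrete Gronwall inequality yields $b_j\le C(j+1)\epsilon$.
\end{proof}

\subsubsection{Search Stage}

We rescale so that $D=1$, and write $A(x)=1+\|x-x_*\|^p$. The stage has integer parameters $m_0,\tau\ge1$ and a real parameter $\eta>0$. In its analysis we assume that
\begin{equation}\label{eq:cond}
m_0\ge C_0,\qquad\frac{\sigma_*^2}{m_0}\le\eta\le\frac1\tau,\qquad\|\zeta_*\|\le4m_0\ \text{ almost surely},
\end{equation}
where $C_0\ge1$ is a large constant depending on $p$. The last condition is removed in Section \ref{sssec:proof}. By H\"older's inequality and Lemma \ref{lem:moments}, the conditions \eqref{eq:cond} imply, for $m\ge m_0$,
\begin{equation}\label{eq:star}
W\big(u,(\bar\zeta_*)_m\big)\le\|u\|^{p-2}\,\E\|(\bar\zeta_*)_m\|^2+\E\|(\bar\zeta_*)_m\|^p\le C\eta\,\frac{m_0}{m}\big(1+\|u\|^p\big).
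\end{equation}

Let $\mu=1/(1+\tau)$. A \emph{run} from $y$ with batch size $m$ is the sequence
\[
z_0=y,\qquad z_{k+1}=\mu y+(1-\mu)\hat T_kz_k\quad(0\le k<\tau),
\]
where $\hat T_k$ is the average of $m$ new samples. For the analysis we also allow $m=\infty$, meaning $\hat T_k=T$. The \emph{progress} of a run is
\[
P_m(y)=\sum_{k<\tau}\E\Big[V(z_k,x_*)+\frac1\tau\|z_{k+1}-y\|^p\Big].
\]

\begin{lemma}[Decrease Inequality]\label{lem:decrease}
Under \eqref{eq:cond}, a run with $m_0\le m\le\infty$ satisfies $\E A(z_k)\le CA(y)$ for $k\le\tau$, and
\[
\E A(z_\tau)\le(1+C\tau\eta)A(y)-c\,P_m(y).
\]
In particular, $P_m(y)\le CA(y)$.
\end{lemma}
\begin{proof}
Condition on $z_k=z$, and split the noise as $\zeta(z)=(\zeta(z)-\zeta_*)+\zeta_*$. By \eqref{eq:W}, Lemma \ref{lem:moments} and \eqref{eq:star},
\[
\E A(\hat T_kz)\le A(Tz)+\frac CmV(z,x_*)+C\eta A(Tz).
\]
Lemma \ref{lem:diss} gives $A(Tz)\le A(z)-cV(z,x_*)$. For $C_0$ large enough, we obtain
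\[
\E A(\hat T_kz)\le(1+C\eta)A(z)-cV(z,x_*).
\]
Next, apply \eqref{eq:W} to the random point that equals $y$ with probability $\mu$ and $\hat T_kz$ otherwise. Its mean is $z_{k+1}$, so
\[
A(z_{k+1})\le\mu A(y)+(1-\mu)A(\hat T_kz)-c\mu\|z_{k+1}-y\|^p.
\]
Write $a_k=\E A(z_k)$, and let $\pi_k$ be the $k$-th term of $P_m(y)$. We have shown that
\[
a_{k+1}\le\mu a_0+(1-\mu)(1+C\eta)a_k-c\pi_k.
\]
Hence $a_k\le(1+C\eta)^ka_0\le Ca_0$, because $\tau\eta\le1$. Consequently,
\[
a_{k+1}-a_0\le(1-\mu)(a_k-a_0)+C\eta a_0-c\pi_k.
\]
Unrolling this inequality and using $(1-\mu)^\tau\ge1/e$ completes the proof.
\end{proof}

To compare two runs, we must measure their noise relative to the difference of the iterates. Progress only controls it relative to their differences from $x_*$. The next lemma connects the two.

\begin{lemma}[Three-Point Inequality]\label{lem:three}
For all $z,z'\in X$,
\[
W\big(Tz-Tz',\ \zeta(z)-\zeta_*\big)\le C\big[V(z,x_*)+V(z',x_*)+V(z,z')\big].
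\]
\end{lemma}
\begin{proof}
It suffices to show, for real $a,b,g,h$, that
\[
\omega(a-b,g)\le C\big[\omega(a,g)+\omega(b,h)+\omega(a-b,g-h)\big].
\]
The lemma then follows by taking $a=Tz-x_*$, $b=Tz'-x_*$, $g=\zeta(z)-\zeta_*$ and $h=\zeta(z')-\zeta_*$ pointwise.

Clearly $|g|^p\le\omega(a,g)$. If $|a|\ge|b|$, then $|a-b|^{p-2}g^2\le2^{p-2}|a|^{p-2}g^2$. Otherwise $|a-b|\le2|b|$, and
\[
|a-b|^{p-2}g^2\le2^{p-1}|b|^{p-2}h^2+2|a-b|^{p-2}(g-h)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Separation Requires Progress]\label{lem:compare}
Assume \eqref{eq:cond}. Let $(z_k)$ and $(z'_k)$ be independent runs from $y$, with batch sizes $m_0\le m\le m'\le\infty$ and $m$ finite. Then
\[
\max_{k\le\tau}\E\|z_k-z'_k\|^p+\sum_{k<\tau}\E V(z_k,z_k')\le C\,\frac{m_0}{m}\big(P_m(y)+P_{m'}(y)+\tau\eta A(y)\big).
\]
\end{lemma}
\begin{proof}
Condition on $(z_k,z'_k)=(z,z')$, and let $u=Tz-Tz'$. Then $z_{k+1}-z'_{k+1}$ is $1-\mu$ times the sum of $u$ and a centered noise. Up to sign, this noise consists of batch averages of $\zeta(z)-\zeta_*$, of $\zeta(z')-\zeta_*$, and twice of $\zeta_*$.

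We apply \eqref{eq:W}, Lemma \ref{lem:moments}, the bound \eqref{eq:star}, and Lemma \ref{lem:three} in both orders. This gives
\[
\E\|z_{k+1}-z'_{k+1}\|^p\le\|u\|^p+\frac Cm\big[V(z,x_*)+V(z',x_*)+V(z,z')\big]+C\eta\frac{m_0}m\big(1+\|u\|^p\big).
\]
By Lemma \ref{lem:diss}, $\|u\|^p\le\|z-z'\|^p-cV(z,z')$. For $C_0$ large enough, half of the negative term absorbs $(C/m)V(z,z')$. We take total expectations, bound $1+\E\|u\|^p$ by $CA(y)$ using Lemma \ref{lem:decrease}, and sum over $k$, starting from $z_0=z_0'$.
\end{proof}

\noindent\textbf{Algorithm Search$(m_0,\tau,\eta)$.} Let $N=2^L$ be the largest power of two with $N\tau\eta\le1$. Set $y_0=x_0$. For $i=0,\dots,N-1$:
\begin{enumerate}
\item draw $l\in\{0,\dots,L\}$ with probability proportional to $2^{-l}$;
\item let $y_{i+1}$ be the last point of a run from $y_i$ with batch size $2^lm_0$.
\end{enumerate}
Return $y=y_i$, where $i$ is uniform on $\{0,\dots,N-1\}$.

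\begin{proposition}[Search]\label{prop:search}
Under \eqref{eq:cond}, Search makes at most $(L+1)m_0/\eta$ calls in expectation, and
\[
\E\|FJ_\tau y\|\le C(L+2)\,\eta^{1/p}\tau^{-1/p'},\qquad\E\,s(J_\tau y)\le\sigma_*+C(L+2)\,\eta^{1/p}.
\]
\end{proposition}
\begin{proof}
Level $l$ has probability between $2^{-l-1}$ and $2^{-l}$ and costs $2^lm_0\tau$ calls. This gives the bound on the cost. Write $P^l=P_{2^lm_0}$ for $l\le L$, and $P^{L+1}=P_\infty$.

\emph{Step 1: a typical point makes little progress.} By Lemma \ref{lem:decrease},
\[
\E A(y_{i+1})\le(1+C\tau\eta)\E A(y_i)-c\sum_{l\le L}2^{-l}\,\E P^l(y_i).
\]
As $N\tau\eta\le1$ and $A(y_0)\le2$, we get $\E A(y_i)\le C$ for all $i$. Summing over $i$ then gives $\sum_{l\le L}2^{-l}\E P^l(y)\le C/N$. The exact run satisfies $2^{-L}\E P^{L+1}(y)\le C\,\E A(y)/N\le C/N$. Since $1/N<2\tau\eta$,
\begin{equation}\label{eq:typical}
\sum_{l=0}^{L+1}2^{-l}\,\E P^l(y)\le C\tau\eta.
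\end{equation}

\emph{Step 2: all runs stay together.} Given $y$, take independent runs $(z_k^l)$ from $y$ at the levels $l=0,\dots,L+1$. Let $k$ be uniform on $\{0,\dots,\tau-1\}$. For a random vector $Z$, write $[Z]=(\E\|Z\|^p)^{1/p}$. Here the expectation is over $y$, the runs, $k$, and one further sample that is used in $\zeta(\cdot)$.

Recall that $\E\|\zeta(x)-\zeta(x')\|^p\le V(x,x')$. The term $l=0$ of \eqref{eq:typical} therefore gives
\[
[z^0_{k+1}-y]^p+\tau\,[\zeta(z^0_k)-\zeta_*]^p\le C\tau\eta.
\]
For each $l\le L$, Lemma \ref{lem:compare} and \eqref{eq:typical} give
\[
[z^{l+1}_{k+1}-z^l_{k+1}]^p+\tau\,[\zeta(z^{l+1}_k)-\zeta(z^l_k)]^p\le C\tau\eta.
\]
Let $z_k=z_k^{L+1}$ denote the exact run, and let $\Lambda=L+2$. By the triangle inequality,
\begin{equation}\label{eq:chain}
[z_{k+1}-y]\le C\Lambda(\tau\eta)^{1/p},\qquad[\zeta(z_k)-\zeta_*]\le C\Lambda\eta^{1/p}.
\end{equation}

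\emph{Step 3: from the exact run to the resolvent.} Let $w=J_\tau y$. Then $z_{k+1}-w=(1-\mu)(Tz_k-Tw)$, so $\|z_k-w\|\le(1-\mu)^k\|y-w\|$. At least half of the indices satisfy $k+1\ge\tau/2$. For these, $(1-\mu)^{k+1}\le2^{-1/2}$, and hence $\|z_{k+1}-y\|\ge(1-2^{-1/2})\|y-w\|$. By \eqref{eq:chain},
\[
[y-w]\le C\Lambda(\tau\eta)^{1/p}.
\]
Dividing by $\tau$ proves the first bound. Moreover, Lemma \ref{lem:diss} gives
\[
c\sum_{j<\tau}V(z_j,w)\le\sum_{j<\tau}\big(\|z_j-w\|^p-\|z_{j+1}-w\|^p\big)\le\|y-w\|^p.
\]
Thus $[\zeta(w)-\zeta(z_k)]\le C\Lambda\eta^{1/p}$. Together with \eqref{eq:chain} and $s(x_*)\le\sigma_*$, this proves the second bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}, Item 1}\label{sssec:proof}

Let $D=1$ and $\ell=\log_2(2K)$. Set
\[
n=\Big\lfloor\frac K{20\ell}\Big\rfloor,\qquad m_0=\big\lceil C_0(1+\sigma_*\sqrt K)\big\rceil,\qquad\eta=\frac{m_0}n.
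\]
If $n=0$, then $K$ is bounded by an absolute constant and returning $x_0$ suffices. Otherwise $n\ge cK/\ell$ and
\begin{equation}\label{eq:eta}
\eta\le C\ell\Big(\frac1K+\frac{\sigma_*}{\sqrt K}\Big)\le C\ell\,\mathcal R_p(K).
\end{equation}
If $\eta>1$, returning $x_0$ again suffices.

In the remaining case, let $\tau$ be the largest power of two not exceeding $\min\{n^{p'/2},1/\eta\}$. Compute $y$ by Search$(m_0,\tau,\eta)$ and return Refine$(y,\tau,n)$. If Search requests more than $K/2$ calls, stop and return $x_0$. Refine makes at most $n\ell\le K/20$ calls, so the budget is respected.

Suppose first that $\|\zeta_*\|\le\sigma_*\sqrt{10K}$ almost surely. Then \eqref{eq:cond} holds, because $\sigma_*^2/m_0\le\sigma_*/\sqrt K\le m_0/K\le\eta$. Search makes at most $n\ell$ calls in expectation, so it is stopped with probability at most $1/10$. The choice of $\tau$ gives $\eta^{1/p}\tau^{-1/p'}\le2(\eta+\eta^{1/p}n^{-1/2})$. For the unstopped algorithm, Propositions \ref{prop:refine} and \ref{prop:search} and \eqref{eq:eta} yield
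\[
\E\|F\hat x\|\le C\ell^2\Big(\eta+\frac{\eta^{1/p}+\sigma_*}{\sqrt n}\Big)\le C\ell^3\,\mathcal R_p(K).
\]
By Markov's inequality, the claimed bound holds with probability at least $8/10$.

For general $\zeta_*$, append an independent uniform variable to $\xi$. There is then an event $E$ of probability exactly $1/(10K)$ and a number $r\ge0$ such that $\|\zeta_*\|\ge r$ on $E$ and $\|\zeta_*\|\le r$ off $E$. Define
\[
T'_\xi=T_\xi+\mathbf 1_E\big(\E[\zeta_*\mid E]-\zeta_*\big).
\]
These maps are nonexpansive, have mean $T$, and satisfy Assumption \ref{ass:2} by Jensen's inequality. Both $r$ and $\|\E[\zeta_*\mid E]\|$ are at most $\sigma_*\sqrt{10K}$, so the previous paragraph applies to $T'_\xi$. With probability at least $9/10$, the first $K$ samples of the two families coincide. The success probability is thus at least $7/10$. \qed

\subsection{Upper Bound for $1<p<2$}

Here no search is needed, because differences of residuals can be estimated to a prescribed \emph{relative} accuracy at the cost of a deterministic solve.

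For $t>0$, let $G_t=F+t^{-1}I$. Nonexpansiveness of $T$ gives
\begin{equation}\label{eq:accretive}
\|x-x'\|\le t\,\|G_tx-G_tx'\|,\qquad\|Fx-Fx'\|\le2\|G_tx-G_tx'\|.
\end{equation}
Let $\delta\in(0,1)$, and evaluate $\lceil Ct\delta^{-p'}\rceil$ new samples at both $x$ and $x'$. By \eqref{eq:accretive} and Lemma \ref{lem:transfer}, their average estimates $G_tx-G_tx'$ with expected error at most $\delta\|G_tx-G_tx'\|$. We call this a \emph{$\delta$-estimate}.

A \emph{$(t,\kappa)$-solver} is a procedure that, on any input $(y,w)\in X^2$, uses new samples to return $x$ with
\[
\E\|G_tx-G_ty-w\|\le\kappa\|w\|.
\]

\begin{lemma}[Recursive Solver]\label{lem:solver}
For every $\gamma\in(0,1)$ there is an integer $B\ge2$ with the following property. For each $t=B^j/8$, $j\ge0$, there is a $(t,1/4)$-solver making at most $C_{p,\gamma}t^{1+\gamma}$ calls, two per sample.
\end{lemma}
\begin{proof}
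For $t=1/8$, the point $x=y+tw$ has error $\|Fx-Fy\|\le\|w\|/4$ and costs no calls.

Suppose that a $(t,\kappa)$-solver is available, and let $\tau=bt$ with $b\ge1$. Given $(y,w)$, set $z_0=y$ and $r_i=w-(G_\tau z_i-G_\tau y)$. Form an approximation $\hat r_i$ of $r_i$ from a $\delta$-estimate of $G_\tau z_i-G_\tau y$. Let $z_{i+1}$ be the output of the solver on $(z_i,\hat r_i)$.

With $e_i=G_tz_{i+1}-G_tz_i-\hat r_i$, we have
\[
r_{i+1}=r_i-\hat r_i-e_i+\Big(\frac1t-\frac1\tau\Big)(z_{i+1}-z_i),\qquad\|z_{i+1}-z_i\|\le t\,\|\hat r_i+e_i\|.
\]
Let $q=1-1/b+(2-1/b)\kappa$, and suppose that $q\le1$. Then $\E\|r_{i+1}\|\le q\,\E\|\hat r_i\|+\E\|\hat r_i-r_i\|$. Since $\E\|\hat r_i-r_i\|\le\delta\,\E\|w-r_i\|$, it follows that
\begin{equation}\label{eq:rec}
\E\|r_{i+1}\|\le(q+2\delta)\,\E\|r_i\|+2\delta\|w\|,\qquad r_0=w.
\end{equation}
We use \eqref{eq:rec} twice.
\begin{enumerate}
\item Take $b=1$, $\kappa=1/4$ and $\delta=1/(32B)$. Then $q+2\delta\le1/2$, and $\lceil\log_2(8B)\rceil$ steps give a $(t,1/(4B))$-solver.
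\item Take $b=B$, $\kappa=1/(4B)$ and $\delta=1/(64B)$. Then $q+2\delta\le1-1/(4B)$. After $9B$ steps, $\E\|r_i\|\le(e^{-9/4}+1/8)\|w\|$, which gives a $(Bt,1/4)$-solver.
\end{enumerate}
Choose $B$ so that $9\lceil\log_2(8B)\rceil\le B^\gamma$. The number $Q(t)$ of calls then satisfies $Q(Bt)\le B^{1+\gamma}Q(t)+C_{p,\gamma}t$, and hence $Q(t)\le C_{p,\gamma}t^{1+\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Item 2]
Take $\tau=B^j/8$, and let $Hx=Fx+(x-x_0)/\tau$. This map differs from $G_\tau$ by a constant, and $\|Hx_*\|\le D/\tau$. Let $M=\lceil\log_2(2K)\rceil$ and $z_0=x_0$.

For $i=0,\dots,M-1$, estimate $Hz_i$ by $\hat h_i$ using
\[
n_i=\lceil C_1\tau\rceil+\big\lceil2^{i-M}K/4\big\rceil
\]
new samples. Let $z_{i+1}$ be the output of the $(\tau,1/4)$-solver on $(z_i,-\hat h_i)$.

Split $\zeta(z_i)$ into $\zeta(z_i)-\zeta_*$ and $\zeta_*$. For $C_1$ large enough, Lemmas \ref{lem:transfer} and \ref{lem:moments} give
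\[
\E\|\hat h_i-Hz_i\|\le\frac18\Big(\E\|Hz_i\|+\frac D\tau\Big)+2\sigma_*n_i^{-1/p'}.
\]
Therefore
\[
\E\|Hz_{i+1}\|\le\frac14\E\|Hz_i\|+\frac54\E\|\hat h_i-Hz_i\|\le\frac12\E\|Hz_i\|+\frac D\tau+3\sigma_*n_i^{-1/p'}.
\]
We have $\|Hz_0\|\le2D$ and $\sum_{k\ge1}2^{-k}2^{k/p'}<\infty$. Hence
\[
\E\|Hz_M\|\le C\big(D/K+D/\tau+\sigma_*K^{-1/p'}\big).
\]
By \eqref{eq:accretive}, $\|Fz_M\|\le2\|Hz_M\|+2D/\tau$.

The total number of calls is at most $K/4+C_{p,\gamma}M\tau^{1+\gamma}$. Choose the largest $j$ for which this is at most $K$. Since $1/(1+\gamma)>1-\gamma$, we get $\tau\ge c_{p,\gamma}K^{1-\gamma}$, and we return $z_M$. If no such $j$ exists, then $K$ is bounded in terms of $p$ and $\gamma$, and we return $x_0$.
\end{proof}

\subsection{Lower Bounds}

We now prove Item 3 of Theorem \ref{thm:main}. By translation, we may take $x_0=0$.

Our instances live on $\ell_p^N\times\R=\ell_p^{N+1}$, whose points we write as $(v,u)$. An infinite-dimensional $L_p$ space contains an isometric copy of this space that is the range of a norm-one projection $\Pi$. Replacing $T_\xi$ by $T_\xi\circ\Pi$ preserves the assumptions, and the residual of $x$ is at least that of $\Pi x$. It is therefore enough to work on $\ell_p^{N+1}$.

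Each instance depends on independent uniform signs $\theta_1,\dots,\theta_N,\varsigma$. We bound the failure probability on average over these signs, which gives the bound for one fixed choice. The output of the algorithm is $(\hat v,\hat u)$.

Let $\beta=1/(20\sqrt K)$. The laws of $K$ independent signs with mean $\beta$ and with mean $-\beta$ have Kullback-Leibler divergence at most $3K\beta^2$. By Pinsker's inequality, their total variation distance is at most $1/10$. Below, $\epsilon$ denotes a sign with mean $\beta\varsigma$, independent of the rest of the sample. Whenever the answers depend on $\varsigma$ only through $\epsilon_1,\dots,\epsilon_K$, we thus have
\begin{equation}\label{eq:sign}
\P(\varsigma\hat u\le0)\ge0.45.
\end{equation}
Call $v$ \emph{far} if $v_i\theta_i\le0$ for at least $N/8$ indices $i$.

\begin{lemma}[Common Fixed Point]\label{lem:lb1}
Already with $\sigma_*=0$, the residual can be forced to be at least $cD\max\{K^{-1},K^{-1/2-1/p}\}$ with probability at least $2/5$.
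\end{lemma}
\begin{proof}
Let $N=100K$ and $a=DN^{-1/p}$. A sample is $\xi=(i,\epsilon)$ with $i$ uniform on $\{1,\dots,N\}$, and
\[
T_\xi(v,u)=\big(v+(a\theta_i-v_i)e_i,\ \epsilon\,|v_i-a\theta_i|\big).
\]
This map is nonexpansive, because the last coordinate receives at most the difference that is removed from coordinate $i$. Every sample fixes $(a\theta,0)$, which has norm $D$. The mean satisfies
\[
F(v,u)=\Big(\frac{v-a\theta}N,\ u-\beta\varsigma\,\frac{\|v-a\theta\|_1}N\Big).
\]
We may reveal $(i,\theta_i,\epsilon)$ for all $K$ samples. At least $N/2$ of the signs $\theta_i$ remain independent and uniform. By Hoeffding's inequality, $\hat v$ is far with probability at least $1-e^{-N/16}\ge0.99$.

In that case $\|\hat v-a\theta\|\ge D/8$ and $\|\hat v-a\theta\|_1\ge aN/8$. If also $\varsigma\hat u\le0$, then the residual is at least $\max\{D/(8N),\beta a/8\}$. By \eqref{eq:sign}, both events hold with probability at least $0.44$.
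\end{proof}

\begin{lemma}[Mixed Term]\label{lem:lb2}
The residual can be forced to be at least $cDK^{-1/2}\min\{1,\sigma_*/(D\sqrt K)\}^{1/p}$ with probability at least $2/5$.
\end{lemma}
\begin{proof}
Choose $N$ with $(K+1)e^{-N/7}\le0.01$, and set
\[
a=DN^{-1/p},\qquad b=\min\{\sigma_*/2,D/\beta\},\qquad\eta=b\beta/D\le1.
\]
A sample is $\xi=(\chi,\epsilon)$, where $\chi\in\{\pm1\}^N$ has independent coordinates with means $\beta\theta_i$. Let
\[
T_\xi(v,u)=\big((1-\eta)v+bN^{-1/p}\chi,\ \epsilon\,\eta^{1/p}\min\{\|v-a\theta\|,D/8\}\big).
\]
This map is nonexpansive because $(1-\eta)^p+\eta\le1$. Its mean fixes $(a\theta,0)$, and the noise at that point has norm at most $2b\le\sigma_*$.

Consider the ideal oracle in which the minimum is replaced by $D/8$. Its answers depend on the hidden signs only through the samples. Condition on all samples and on the randomness of the algorithm. The signs $\theta_i$ are then independent, and the law of $\theta_i$ depends only on the $i$-th coordinates of the vectors $\chi$. Let $q_i$ be the smaller of its two probabilities. The $q_i$ are independent, and $\E q_i\ge0.45$ by the total variation bound above.

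Let $v$ be the first block of any query or of the output under the ideal oracle, and let $Z=\#\{i:v_i\theta_i\le0\}$. Then
\[
\E e^{-Z}\le\E\prod_i\big(1-(1-e^{-1})q_i\big)\le e^{-0.28N},\qquad\text{so}\qquad\P(Z<N/8)\le e^{-N/7}.
\]
With probability at least $0.99$, all of these points are far, and hence at distance at least $D/8$ from $a\theta$. On this event the true and ideal executions coincide, and the last coordinate of $T(\hat v,\hat u)$ is $\beta\varsigma\eta^{1/p}D/8$. Applying \eqref{eq:sign} to the ideal execution shows that the residual is at least $\beta\eta^{1/p}D/8$ with probability at least $0.44$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Item 3]
The pure noise terms come from the classical lower bounds for estimating a mean.

First take the constant maps $T_\xi\equiv(0,b\epsilon)$ with $b=\min\{\sigma_*,D/\beta\}$. By \eqref{eq:sign}, the residual is at least $b\beta\ge c\min\{D,\sigma_*/\sqrt K\}$ with probability at least $0.45$.

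Next take $T_\xi\equiv(b\theta_ie_i,0)$, with $i$ uniform, $N=100K$ and $b=\min\{\sigma_*/2,DN^{1/p'}\}$. The fixed point is $(b\theta/N,0)$, and both assumptions hold. As in Lemma \ref{lem:lb1}, $\hat v$ is far with probability at least $0.99$. The residual is then at least $bN^{-1/p'}/8\ge c\min\{D,\sigma_*K^{-1/p'}\}$.

Up to a constant, $\min\{D,\mathcal R_p(K)\}$ is at most the largest of these two bounds and those of Lemmas \ref{lem:lb1} and \ref{lem:lb2}. We select the corresponding instance.
\end{proof}

\section{Special Cases}\label{sec:special}

\subsection{Samples with a Common Fixed Point}

Setting $\sigma_*=0$ in Theorem \ref{thm:main} answers the question raised in the introduction.

\begin{corollary}[Interpolation Regime]\label{cor:interp}
Let $X$ be infinite-dimensional, and suppose that almost all samples fix a point within distance $D$ of $x_0$. As $D/\varepsilon\to\infty$, the worst-case number of calls required by an optimal algorithm to reach $\|x-Tx\|\le\varepsilon$ with probability $2/3$ is
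\[
(D/\varepsilon)^{1+o(1)}\quad\text{for }1<p\le2,\qquad(D/\varepsilon)^{\frac{2p}{p+2}+o(1)}\quad\text{for }2<p<\infty.
\]
\end{corollary}

A \emph{uniform} variance bound equal to zero makes the oracle exact, and then $\mathcal O(D/\varepsilon)$ calls suffice for every $p$ \cite{SS}. The two variance assumptions are therefore polynomially separated for each $p>2$.

\subsection{Hilbert Spaces}

For $p=2$ the search stage can be omitted.

\begin{corollary}[Hilbert Setting]\label{cor:hilbert}
Let $X$ be a separable Hilbert space, and let Assumptions \ref{ass:1} and \ref{ass:2} hold. With at most $K$ calls, one per sample, and without knowledge of $D$ or $\sigma_*$, one can compute $\hat x$ with
\[
\E\|\hat x-T\hat x\|\le C\ln^2(2K)\Big(\frac DK+\frac{\sigma_*}{\sqrt K}\Big).
\]
\end{corollary}
\begin{proof}
Let $n=\lfloor K/\log_2(2K)\rfloor\ge1$, and let $\tau$ be the largest power of two not exceeding $n$. The point $w=J_\tau x_0$ satisfies $\|w-x_*\|\le D$ and, by \eqref{eq:yosida}, $\|Fw\|\le2D/\tau$. Lemma \ref{lem:transfer} gives $s(w)\le\sigma_*+CD/\sqrt\tau$. Now apply Proposition \ref{prop:refine} to Refine$(x_0,\tau,n)$.
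\end{proof}

Section 3 of \cite{CCP} verifies Assumptions \ref{ass:1} and \ref{ass:2} for the stochastic gradient operator, the Backward-Forward operator and a lifted Three-Operator Splitting operator. In each case, the forward samples must be cocoercive with a common constant and have finite variance at a solution. Corollary \ref{cor:hilbert} applies to all three operators. For instance, consider the inclusion $0\in Ax+Bx+\E[C_\xi x]$ with $A$ and $B$ maximally monotone. For the residual of the lifted operator, the complexity $\mathcal O(\varepsilon^{-4})$ of \cite{CCP} becomes $\tilde{\mathcal O}(D/\varepsilon+\sigma_*^2/\varepsilon^2)$, where $D$ and $\sigma_*$ refer to that operator.

\section{Conclusion}

For nonexpansive samples on $L_p$, $1<p<\infty$, with variance bounded at one fixed point, we determined the exponents of the dimension-free oracle complexity. In Hilbert space this assumption gives the same complexity as a uniform variance bound, up to logarithms. For $p>2$ it does not. Part of the noise then vanishes only near a solution that the algorithm cannot approach, and this noise changes the optimal rate.

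\paragraph{Outlook.} Several gaps remain. We have not determined the exact logarithmic factors for $p\ge2$, and the factor $K^\gamma$ for $p<2$ may be removable. We do not know whether one evaluation per sample suffices for $p<2$, or whether the search stage can adapt to unknown $D$ and $\sigma_*$. Our constants depend on $p$, so the cases $p=1$ and $p=\infty$ are not covered. Finally, Lemma \ref{lem:three} is pointwise, and a substitute would be needed in spaces such as the Schatten classes.

\appendix
\section{Auxiliary Results}\label{sec:aux}

The following facts are standard.

\begin{lemma}\label{lem:bregman}
For all real $a,h$,
\[
c\,\omega(a,h)\le|a+h|^p-|a|^p-p\,\mathrm{sgn}(a)|a|^{p-1}h\le C\,\omega(a,h).
\]
Consequently, \eqref{eq:W} holds.
\end{lemma}
\begin{proof}
For $h\neq0$, the middle term equals $p(p-1)h^2\int_0^1(1-t)|a+th|^{p-2}dt$. The integral is homogeneous of degree $p-2$ in $(a,h)$. Since $p>1$, it is continuous and positive on the compact set $|a|+|h|=1$. The middle term is therefore comparable to $(|a|+|h|)^{p-2}h^2$, and hence to $\omega(a,h)$. Integrating and taking expectations removes the linear term when $g$ is centered, which gives \eqref{eq:W}.
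\end{proof}

\begin{lemma}\label{lem:moments}
Let $u\in X$, and let $g,h$ be centered random vectors in $X$.
\begin{enumerate}
\item If $p\ge2$, then $\E\|u+g\|^2\le\|u\|^2+(p-1)\E\|g\|^2$. Hence $\E\|\bar g_m\|^2\le(p-1)\E\|g\|^2/m$.
\item If $p\ge2$, then $\E\|\bar g_m\|^p\le C\big[(\E\|g\|^2/m)^{p/2}+m^{1-p}\,\E\|g\|^p\big]$.
\item If $p\ge2$, then $W(u,g\pm h)\le C\,[W(u,g)+W(u,h)]$ and $W(u,\bar g_m)\le(C/m)\,W(u,g)$.
\item If $p\le2$, then $\E\|\bar g_m\|^p\le2m^{1-p}\,\E\|g\|^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is the $2$-uniform smoothness of $L_p$, and Item 2 is Rosenthal's inequality in $2$-smooth spaces; see \cite{Pinelis} for both. The first part of Item 3 is immediate. The second follows pointwise from $\E\bar g_m^2=\E g^2/m$ and the Marcinkiewicz-Zygmund bound $\E|\bar g_m|^p\le Cm^{-p/2}\E|g|^p$. Item 4 is the inequality of von Bahr and Esseen \cite{vBE}, applied pointwise.
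\end{proof}

\end{document}
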